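\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,natbib,hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\title{On the optimal expected runtime of Monte Carlo multiple testing with undecided hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ p-values are accessible only through Monte Carlo simulation, and that all but $s$ of the hypotheses must be decided with error probability at most $\epsilon$. For independent p-values with a bounded density, the expected runtime is known to be finite if $s \geq 2$. This article gives a necessary and sufficient condition for a finite expected runtime. It holds for every joint distribution of the p-values, for every $s$, and for Bonferroni, step-up and step-down procedures alike. For independent p-values with a regular density, the optimal expected runtime is determined asymptotically, including its constant. The multiplicity correction it requires depends on $s$ and not on $m$.
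\end{abstract}

\textit{Keywords:}
bounded error; dependent p-values; entropy; expected runtime; lower bound; multiple testing.

\section{Introduction}
\label{sec:intro}
Suppose that $m$ hypotheses are to be tested and that their p-values $p_1,\ldots,p_m$ can only be estimated by simulation, as is the case for most permutation and bootstrap tests. Some sequential algorithms for this task cap the number of simulations \citep{BesagClifford1991,Zhang2019}. Others continue until their decisions agree, with probability at least $1-\epsilon$, with those based on the exact p-values \citep{Gandy2009,GandyHahn2014,GandyHahn2016}. This article is concerned with the second kind.

If the p-values are random, even one such decision typically takes infinite expected time \citep{Gandy2009}. This can be avoided by leaving a few hypotheses undecided. \citet[Theorem~1]{Hahn2018} proves that if the p-values are independent and identically distributed (i.i.d.) with a bounded density, then all but two of them can be located among a given set of thresholds in finite expected time. For a single threshold, \citet[Theorem~2.1]{GandyRubin2013} had shown that $\lfloor 2/\xi \rfloor$ undecided hypotheses suffice if the common distribution function is H\"older continuous with exponent $\xi$ near the threshold. Both results are sufficient conditions, both proofs use independence, and neither gives the size of the expected runtime.

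The present article studies the smallest expected runtime $T^\ast$ of any algorithm which leaves at most $s$ hypotheses undecided, and proves three results. First, $T^\ast$ is determined up to constants for every joint distribution of the p-values and every monotone testing rule, which yields a necessary and sufficient condition for $T^\ast<\infty$ (Theorem~\ref{thm:general} in Section~\ref{sec:finite}). Second, for independent p-values, finiteness is equivalent to the convergence of an explicit series (Theorem~\ref{thm:series}). In particular, the numbers two and $\lfloor 2/\xi \rfloor$ above cannot be lowered by any algorithm. Third, in the setting of \cite{Hahn2018}, finiteness is replaced by a bound which is explicit in all parameters, and for regular densities by an exact asymptotic formula (Theorem~\ref{thm:rate} in Section~\ref{sec:rate}). For instance, if $s=2$, there is one fixed threshold $\alpha$, and the density $f$ is positive and continuous, then
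$$T^\ast \sim 4\alpha(1-\alpha) f(\alpha)^2 \, m^2 \log(1/\epsilon)$$
as $m \to \infty$ and $\epsilon \to 0$ at any relative speed.

Several ideas used below have predecessors. The basic change of measure goes back to \cite{Wald1945}, and the extra cost of an unknown distance to the threshold to \cite{Farrell1964}. In best-arm identification, an entropy over scales was proposed as a measure of this cost by \cite{ChenLi2016} and studied by \cite{ChenLiQiao2017}. The resulting conjecture is proved in \cite{Aronow2026}, see also \cite{Yao2026}. These results concern one fixed instance with permuted labels. The proof of Theorem~\ref{thm:series} adapts their allocation of error to scales, and their comparison of all scales under one tied reference law. Such an entropy does not describe the runtime under dependence (Section~\ref{sec:finite}, item~4), and Theorem~\ref{thm:general} rests on a different argument. \cite{DegenneKoolen2019} treat problems with several correct answers for a fixed instance as $\epsilon \to 0$. \cite{Jang2024} and \cite{Huang2026} average the error probability as well as the runtime over a prior, whereas here the error is bounded for every value of $p$.

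\subsection{Algorithms with bounded error}
\label{sec:setting}
Given $p=(p_1,\ldots,p_m) \in [0,1]^m$, each step reveals one Bernoulli$(p_i)$ exceedance indicator for every $i$, and all indicators are independent. Let $\F_n$ be generated by the first $n$ steps, and let $\hat p_n=(\hat p_{n,1},\ldots,\hat p_{n,m})$ be the vector of their means. The symbols $\PP_p$ and $\E_p$ refer to a fixed $p$, while $\PP$ and $\E$ also average over the distribution of $p$.

Thresholds $0<\alpha_1<\cdots<\alpha_J<1$ cut $[0,1]$ into the intervals $\I=\{[0,\alpha_1),[\alpha_1,\alpha_2),\ldots,[\alpha_J,1]\}$. The decisions to be computed are the integer values $h_1(p),\ldots,h_m(p)$ of a \emph{rule} $h$.
\begin{condition}
\label{cond:rule}
Each $h_i$ is non-constant, is non-decreasing in every coordinate, and depends on $p$ only through the intervals in $\I$ which contain $p_1,\ldots,p_m$.
\end{condition}
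Theorem~1 of \cite{Hahn2018} concerns the \emph{interval rule} $h_i(p)=|\{j: \alpha_j \leq p_i\}|$, which for $J=1$ is Bonferroni-type testing. Step-up and step-down procedures also satisfy Condition~\ref{cond:rule}, with $h_i=0$ for rejection, $h_i=1$ for non-rejection, and comparisons of the form $p_i<\alpha_j$.

Fix $0 \leq s<m$ and $\epsilon \in (0,1/2)$. An algorithm consists of a possibly randomised stopping time $\tau$, its runtime, at which it reports values for at least $m-s$ of the $h_i(p)$. It is \emph{valid} if
$$\PP_p(\tau<\infty \text{ and some reported value is wrong}) \leq \epsilon \qquad \text{for all } p \in [0,1]^m.$$
Let $T^\ast$ be the infimum of $\E(\tau)$ over all valid algorithms. An algorithm which simulates the hypotheses unequally can be run in as many steps as its largest individual number of simulations. Hence the optimal expected total number of simulations lies between $T^\ast$ and $mT^\ast$, and it is finite exactly when $T^\ast$ is.

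\section{A necessary and sufficient condition for finite expected runtime}
\label{sec:finite}
Let $\|\cdot\|$ be the maximum norm and $B(p,r)=\{q \in [0,1]^m: \|q-p\| \leq r\}$. Define
$$D=D(p)=\sup\{r \geq 0: \text{at least $m-s$ of the $h_i$ are constant on } B(p,r)\}.$$
Then $D \leq 1$ and $|D(p)-D(q)| \leq \|p-q\|$. For the interval rule, $D$ is the $(s+1)$th smallest of the $m$ distances $\min_j|p_i-\alpha_j|$.

A fixed $p$ requires a runtime of order at least $D^{-2}$. The main theorem states that the further cost of not knowing $D$ is measured by how often the posterior mean of $D^{-2}$ exceeds the time already spent. With values in $[0,\infty]$, let
$$W=\E(D^{-2}), \qquad R=\sum_{n=1}^\infty \PP\left\{ \E(D^{-2} \mid \F_n)>n \right\}.$$

\begin{theorem}
\label{thm:general}
Let $p$ have any distribution on $[0,1]^m$, and let $\epsilon \leq \epsilon_0<1/2$. Under Condition~\ref{cond:rule},
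$$c \left\{ W\log(1/\epsilon)+R \right\} \leq T^\ast \leq C \left\{ W\log(m/\epsilon)+R \right\},$$
where $C$ is an absolute constant and $c>0$ depends only on $m$, $\epsilon_0$ and $\min(\alpha_1,1-\alpha_J)$. In particular, all but $s$ hypotheses can be decided in finite expected time if and only if $W<\infty$ and $R<\infty$.
\end{theorem}

Under independence the condition can be expressed through the distribution of $D$ alone. Let $\psi(x)=x\log(2+1/x)$, with $\psi(0)=0$.

\begin{theorem}
\label{thm:series}
Under Condition~\ref{cond:rule}, and for any distribution of $p$, one has $T^\ast<\infty$ if
\begin{align}
\sum_{k=0}^\infty \psi\left\{ 4^k \, \PP(D \leq 2^{-k}) \right\}<\infty.
\label{eq:series}
\end{align}
For the interval rule and independent p-values, \eqref{eq:series} is also necessary for $T^\ast<\infty$.
\end{theorem}

Both theorems are proved in the Appendix. The proofs of their upper bounds allow the $m$ indicators within a step to be dependent, as happens when one permutation is used for all hypotheses.

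Some consequences follow. Items 1 to 4 refer to the interval rule, and $\asymp$ denotes equality up to constant factors. For i.i.d.\ p-values let $G(x)=\PP(\min_j|p_1-\alpha_j| \leq x)$. Then $G(x)^{s+1} \leq \PP(D \leq x) \leq \binom{m}{s+1}G(x)^{s+1}$, so $G(2^{-k})^{s+1}$ may replace the probability in \eqref{eq:series}.
\begin{enumerate}
\item If $G(x) \asymp x^\xi$ as $x \to 0$, then $T^\ast<\infty$ if and only if $s \geq \lfloor 2/\xi \rfloor$. In particular, let the density be bounded, and bounded away from zero on one side of some threshold. Then no valid algorithm decides all but one hypothesis in finite expected time.

\item Suppose $G(x)^{s+1} \asymp x^2/[\log(1/x)\{\log\log(1/x)\}^\nu]$, a borderline case which neither earlier result covers. Then $4^k\PP(D \leq 2^{-k}) \asymp 1/\{k(\log k)^\nu\}$. Thus $W<\infty$ if and only if $\nu>1$, whereas $T^\ast<\infty$ if and only if $\nu>2$. The term $R$ in Theorem~\ref{thm:general} can therefore not be omitted.

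\item If every three p-values have a bounded joint density and $s \geq 2$, then $\PP(D \leq x)=O(x^3)$ and $T^\ast<\infty$. This also holds for the algorithms considered in \cite{Hahn2018}, whose confidence intervals contain $\hat p_{n,i}$ and have length $o(n^\gamma)$ with $-1/2<\gamma<-1/3$. For large $n$ they have located $m-s$ p-values as soon as $D>2n^\gamma$ and $\|\hat p_n-p\|<n^\gamma$, so that $\PP(\tau>n) \leq O(n^{3\gamma})+2m\exp(-2n^{2\gamma+1})$ is summable.

Pairwise independence is not enough. For independent uniform $U_1,U_2$, the p-values $p_i=\alpha_1+U_1+iU_2 \pmod 1$ are uniform and pairwise independent. For small $x$, all of them lie within $x$ of $\alpha_1$ with probability at least $x^2/(m+1)^2$. Hence $W=T^\ast=\infty$ for every $s<m$.

\item Under dependence, no condition on the distribution of $D$ alone is necessary and sufficient. Take $m=2$, $s=0$, the single threshold $1/2$, and $p_1=1/2+2^{-K}$, where $\PP(K=k) \propto 4^{-k}/\{k(\log k)^2\}$ for $k \geq 2$. Both $p_2=0$ and $p_2=4^{-K}$ give $D=2^{-K}$. In the first case $T^\ast=\infty$ by Theorem~\ref{thm:series}.

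In the second case, wait for the first exceedance of the second hypothesis, at step $N$ say. Then run the algorithm of Section~\ref{sec:proof2} on new simulations with the weights $w_k=2^{-|k-\log_4N|}$. Since $\E_p(Np_2)=1$ and $\PP_p(Np_2 \leq x) \leq x$, the expectation $\E_p|K-\log_4N|$ is bounded. By \eqref{eq:weights}, $\E_p(\tau)=O(4^K)$, and so $T^\ast<\infty$.

\item For a step-up procedure with critical values $\alpha_1<\cdots<\alpha_m$, let $p_1,\ldots,p_{m-1} \in (\alpha_{m-1},\alpha_m)$. All $m$ decisions then change when $p_m$ crosses $\alpha_m$, so $D \leq |p_m-\alpha_m|$. A joint density which is locally bounded away from zero thus gives $W=\infty$ for every $s<m$. This recovers the negative result of \citet[Section~3]{Hahn2018} for step-up procedures.
\end{enumerate}

\section{Extension to the size of the optimal expected runtime}
\label{sec:rate}
The lower bound of Theorem~\ref{thm:general} does not track the number of hypotheses. This section determines the dependence on $m$, $s$ and the thresholds in the setting of \citet[Theorem~1]{Hahn2018}.
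\begin{condition}
\label{cond:iid}
The rule is the interval rule, $2 \leq s<m$, and the p-values are i.i.d.\ with a density $f$ bounded above by $U$.
\end{condition}
Let $\kl(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$. Call hypothesis $i$ \emph{pending} at step $n$ and level $\ell$ if $n\kl(\hat p_{n,i},\alpha_j) \leq \ell$ for some $j$. For an integer $b \geq 1$, algorithm $A(b,\epsilon)$ inspects the steps $b,2b,3b,\ldots$, and at step $kb$ it uses the level
$$\ell_k=\log\{8(s+1)k^2/\epsilon\}.$$
It stops at the first inspection with at most $s$ pending hypotheses. For every other hypothesis it reports the interval in $\I$ which contains $\hat p_{kb,i}$. Although $\ell_k$ does not involve $m$, the algorithm is valid (Lemma~\ref{lemma:valid}).

With $\alpha_0=0$ and $\alpha_{J+1}=1$, let $\sigma_j=\{\alpha_j(1-\alpha_j)\}^{1/2}$ and $g_j=\min(\alpha_j-\alpha_{j-1},\alpha_{j+1}-\alpha_j)$. For continuous $f$, define
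$$\Lambda=m\sum_{j=1}^J f(\alpha_j)\sigma_j, \qquad \kappa=\frac{s}{\Lambda}\max_{1 \leq j \leq J}\frac{\sigma_j}{g_j}.$$
The number $\kappa$ compares the width of the zones occupied by the $s$ hardest p-values with the spacing of the thresholds.

\begin{theorem}
\label{thm:rate}
Under Condition~\ref{cond:iid}, there is an absolute constant $C$ such that
\begin{align}
T^\ast \leq C \bigg\{ \bigg( \frac{Um}{s}\sum_{j=1}^J\sigma_j \bigg)^2+\frac{Um}{s} \bigg\} \log\frac{s}{\epsilon}.
\label{eq:explicit}
\end{align}
Let in addition $f$ be fixed, continuous and positive on $[0,1]$, and let $m$, $s$, $\epsilon$ and the thresholds vary.
\begin{enumerate}
\item[(a)] If $s$ is fixed, $\kappa$ is bounded and $\epsilon \leq \epsilon_0<1/2$, then $T^\ast \asymp \Lambda^2\log(1/\epsilon)$.
\item[(b)] If $\kappa \to 0$ and $s/\epsilon \to \infty$, then
$$T^\ast \sim (1-\epsilon) \, \frac{8\Lambda^2}{s(s-1)} \, \log\frac{s}{\epsilon}.$$
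\end{enumerate}
\end{theorem}

The proof is given in the Appendix. All upper bounds are attained by algorithm $A$ with suitable parameters, except for the factor $1-\epsilon$, which comes from guessing at the outset with probability close to $\epsilon$.

For fixed $\alpha \in (0,1)$, part (a) gives the following orders for locating all but two p-values among the usual thresholds.
\begin{center}
\begin{tabular}{lccc}
\hline
Thresholds & $\Lambda$ & $\kappa$ & $T^\ast$ for $s=2$\\
\hline
Bonferroni, $\alpha/m$ & $m^{1/2}$ & $s$ & $m\log(1/\epsilon)$\\
Not depending on $m$ & $m$ & $s/m$ & $m^2\log(1/\epsilon)$\\
Holm, $\alpha/(m+1-j)$ & $m^{3/2}$ & $s$ & $m^3\log(1/\epsilon)$\\
Benjamini--Hochberg, $\alpha j/m$ & $m^2$ & $s/m$ & $m^4\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}
In the second and fourth rows, part (b) applies whenever $s=o(m)$ and $s/\epsilon \to \infty$.

The customary way to obtain a simultaneous guarantee is to bound the error of each hypothesis by $\epsilon/m$. The proof of (a) shows that, under its assumptions, every such algorithm has an expected runtime of order at least $\Lambda^2\log(m/\epsilon)$. For fixed $\epsilon$ it is thus slower than algorithm $A$ by a factor of order at least $\log m$.

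\section{Conclusions}
\label{sec:conclusions}
By Theorem~\ref{thm:general}, the two quantities $W$ and $R$ settle whether all but $s$ hypotheses can be decided in finite expected time, and the answer does not depend on $\epsilon$. For regular densities two undecided hypotheses are necessary as well as sufficient. Theorem~\ref{thm:rate} shows what is gained by allowing more: up to a logarithm, the runtime in part (b) is proportional to $1/\{s(s-1)\}$.

The results have three limitations. The algorithms use the distribution of $p$ for their speed, although never for their validity; algorithm $A$ uses it only through the spacing $b$. The lower bounds and Theorem~\ref{thm:rate} assume that different hypotheses are simulated independently. Finally, for the Bonferroni and Holm thresholds only the order of $T^\ast$ is obtained, and not its constant.

\appendix
\section{Appendix}
The following known inequalities are used. For $r>0$,
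\begin{align}
\PP_p\left( \|\hat p_{l}-p\| \geq r \text{ for some } l \geq n \right) \leq 2m\exp(-2nr^2).
\label{eq:hoeffding}
\end{align}
This is the maximal form of the inequality of \cite{Hoeffding1963}, obtained from the supermartingales $\exp\{\pm 4rl(\hat p_{l,i}-p_i)-2r^2l\}$. By Chernoff's bound, the event $n\kl(\hat p_{n,i},p_i)>\ell$ has probability at most $e^{-\ell}$ on each side of $p_i$. For probability measures $P,Q$ and an event $E$, Pinsker's inequality and the data processing inequality give
\begin{align}
P(E) \leq Q(E)+\{\KL(P,Q)/2\}^{1/2}, \qquad P(E)\log\{1/Q(E)\} \leq \KL(P,Q)+\log 2,
\label{eq:kl}
\end{align}
where $\KL$ is the Kullback--Leibler divergence. Also, $\kl(x,y) \leq (x-y)^2/\{y(1-y)\}$.

Finally, let $\Phi$ be the standard normal distribution function, $\alpha \in (0,1)$, and $\zeta_k=\operatorname{sgn}(k/n-\alpha)\{2n\kl(k/n,\alpha)\}^{1/2}$. By \cite{ZubkovSerov2013}, for $1 \leq k \leq n-2$,
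\begin{align}
\Phi(\zeta_k) \leq \PP\{\text{Binomial}(n,\alpha) \leq k\} \leq \Phi(\zeta_{k+1}).
\label{eq:zs}
\end{align}

Throughout, $V=D^{-2}$, $Y_n=\E(V \mid \F_n)$, $a=\min(\alpha_1,1-\alpha_J)$ and $\beta=(1-2\epsilon_0)/4$. Positive constants $c$ and $C$ may change from line to line.

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lemma:lower}
Consider a valid algorithm with $\epsilon \leq \epsilon_0<1/2$, and fix $p$.
\begin{enumerate}
\item[(i)] Let $h(p^+)$ and $h(p^-)$ differ in more than $s$ coordinates, and let $\sum_i\kl(p_i,p_i^\pm) \leq y$ for both signs. Then $\PP_p(\tau>2\beta^2/y) \geq 2\beta$ and $\E_p(\tau) \geq c\log(1/\epsilon)/y$, where $c$ depends only on $\epsilon_0$.
\item[(ii)] With $c_1=\beta^2a/(2m)$, one has $\PP_p(\tau \geq c_1V) \geq 2\beta$ and $\E_p(\tau) \geq cV\log(1/\epsilon)$, where $c$ depends only on $m$, $a$ and $\epsilon_0$.
\end{enumerate}
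\end{lemma}
\begin{proof}
(i) Every report includes a coordinate in which $h(p^+)$ and $h(p^-)$ differ. Hence $\{\tau \leq x\}=E^+ \cup E^-$, where $E^\pm$ is the event that $\tau \leq x$ and the value reported in some such coordinate is wrong for $p^\pm$. By validity, $\PP_{p^\pm}(E^\pm) \leq \epsilon$. The divergence of $\PP_p$ from $\PP_{p^\pm}$ over $\lfloor x \rfloor$ steps is at most $xy$, so \eqref{eq:kl} gives
$$\PP_p(\tau \leq x) \leq \min\left\{ 2\epsilon+(2xy)^{1/2}, \; \frac{2(xy+\log 2)}{\log(1/\epsilon)} \right\}.$$
At $x=2\beta^2/y$ the first bound is at most $1-2\beta$. This proves the first claim, and also the second for $\epsilon>2^{-8}$. For $\epsilon \leq 2^{-8}$, the second bound is at most $1/2$ at $x=\log(1/\epsilon)/(8y)$.

(ii) Let $r>D(p)$. By monotonicity, the values of $h$ at the largest and the smallest corner of $B(p,r)$ differ in more than $s$ coordinates. Modify the two corners as follows. A coordinate lying in the same interval of $\I$ as $p_i$ is replaced by $p_i$. Any other coordinate of the largest corner is lowered to the left endpoint of its interval. Any other coordinate $x$ of the smallest corner is replaced by $\max(x,a/2)$.

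The resulting points $p^\pm \in B(p,r)$ have the same values of $h$ as the corners. Each $p_i^\pm$ equals $p_i$ or lies in $[a/2,1-a]$. Thus (i) applies with $y=4mr^2/a$. Now let $r \downarrow D(p)$.
\end{proof}

The next lemma charges each error to a pending hypothesis. A similar comparison of errors with an observable count underlies the knockoff filter of \cite{BarberCandes2015}.

\begin{lemma}
\label{lemma:valid}
Algorithm $A(b,\epsilon)$ is valid for the interval rule.
\end{lemma}
\begin{proof}
Fix $p$, a step $n$ and a level $\ell \geq \log 4$. Let $\pi_i$ be the probability that hypothesis $i$ is pending. Let $e_i$ be the probability that it is not pending and that $\hat p_{n,i}$ lies in a different interval of $\I$ than $p_i$.

Suppose there is a threshold above $p_i$, and let $\alpha$ be the smallest one. Let $M^0$ be the set of possible values $x$ of $\hat p_{n,i}$ with $n\kl(x,\alpha) \leq \ell$, and let $M^+$ consist of the other values above $\alpha$. Write $P_q$ for the law of $\hat p_{n,i}$ when $p_i=q$. By Chernoff's bound, $P_\alpha(M^+) \leq e^{-\ell}$ and $P_\alpha(M^0) \geq 1/2$. The likelihood ratio of $P_{p_i}$ to $P_\alpha$ is non-increasing, and $M^+$ lies to the right of $M^0$. Therefore
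$$P_{p_i}(M^+) \leq \frac{P_\alpha(M^+)}{P_\alpha(M^0)} \, P_{p_i}(M^0) \leq 2e^{-\ell}\pi_i.$$
Reporting too high an interval requires $\hat p_{n,i} \in M^+$. Too low an interval is treated in the same way, using the largest threshold not exceeding $p_i$. Hence $e_i \leq 4e^{-\ell}\pi_i$.

Let $N$ be the number of pending hypotheses, and $N_{-i}$ the same count without hypothesis $i$. By independence, the probability that $N \leq s$ and some report is wrong is at most
$$\sum_ie_i\PP_p(N_{-i} \leq s) \leq 4e^{-\ell}\sum_i\pi_i\PP_p(N_{-i} \leq s)=4e^{-\ell}\,\E_p(N\one\{N \leq s+1\}) \leq 4(s+1)e^{-\ell}.$$
Summing over the inspections bounds the error probability by $\sum_k\epsilon/(2k^2)<\epsilon$.
\end{proof}

\begin{lemma}
\label{lemma:tail}
Assume Condition~\ref{cond:iid}, and let $t_1$ be the expression in braces in \eqref{eq:explicit}. The number $N$ of hypotheses pending at step $n$ and level $\ell \geq 1$ satisfies $\PP(N>s) \leq C(t_1\ell/n)^{3/2}$ with an absolute constant $C$.
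\end{lemma}
\begin{proof}
Let $y=\ell/n$. It may be assumed that $t_1y \leq 1$. The second derivative of $\kl(x,\alpha_j)$ in $x$ is $1/\{x(1-x)\}$, so $\kl(\alpha_j+z,\alpha_j) \geq z^2/\{2(\sigma_j^2+|z|)\}$. The window $\{x: \kl(x,\alpha_j) \leq y\}$ therefore lies within $\sigma_j(2y)^{1/2}+2y$ of $\alpha_j$.

Each value of $\hat p_{n,i}$ has probability at most $U/(n+1)$, so an interval of length $\lambda$ has probability at most $U(\lambda+y)$. A window with $\sigma_j^2 \geq y$ thus has probability at most $8U\sigma_jy^{1/2}$. Since $\min(\alpha_j,1-\alpha_j) \leq 2\sigma_j^2$, all other windows lie within $6y$ of $0$ or $1$, and together they have probability at most $14Uy$. The probability $\pi$ that a given hypothesis is pending hence satisfies
$$m\pi/s \leq 8(t_1y)^{1/2}+14t_1y \leq 22(t_1y)^{1/2}.$$
As $N$ is Binomial$(m,\pi)$ and $s \geq 2$, Markov's inequality gives
$$\PP(N>s) \leq \frac{\E\{N(N-1)(N-2)\}}{(s+1)s(s-1)} \leq \frac43\left( \frac{m\pi}{s} \right)^3,$$
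which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}[Proof of the upper bound]
Assume that $W$ and $R$ are finite, and fix each $Y_n$ as a function of the first $n$ steps. The algorithm spends error probability only at stages at which $Y_n \leq n$.

For $k \geq 0$ let $n_k$ minimise $\PP(Y_n>n)$ over the integers $n \in (2^{k-1},2^k]$, and let $H_k=\{Y_{n_k} \leq n_k\}$. Then $\sum_k2^k\PP(H_k^c) \leq 2R$. Let $N_k=\sum_{l \leq k}\one_{H_l}$, and on $H_k$ define
$$L_k=\log(4mN_k^2/\epsilon), \qquad r_k=(L_k/2^{k+1})^{1/2}.$$
Let $\tilde p_k$ be the vector of means over the steps $2^k+1,\ldots,2^{k+1}$. Let $K$ be the first $k$ for which $H_k$ occurs and $D(\tilde p_k)>r_k$. The algorithm stops at $\tau=2^{K+1}$ and reports the values of those $h_i$ which are constant on $B(\tilde p_K,r_K)$.

For every $p$, inequality \eqref{eq:hoeffding} shows that on $H_k$,
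\begin{align}
\PP_p(\|\tilde p_k-p\|>r_k \mid \F_{2^k}) \leq \epsilon/(2N_k^2).
\label{eq:stage}
\end{align}
On every path, $\sum_{k: H_k \text{ occurs}}N_k^{-2}<2$. Thus the algorithm is valid.

Let $\mu_k=2^k\PP(K \geq k)$, so that $\E(\tau) \leq 2\sum_k\mu_k$, and note that $\{K \geq k\} \in \F_{2^k}$. If $K>k$ and $H_k$ occurs, then either $\|\tilde p_k-p\|>r_k$ or $D(p) \leq 2r_k$. The latter is equivalent to $2^k \leq 2VL_k$. The right side of \eqref{eq:stage} is at most $1/4$, so
\begin{align}
\mu_{k+1} \leq 2^{k+1}\PP(H_k^c)+\mu_k/2+2^{k+1}\PP(K \geq k, \, H_k, \, 2^k \leq 2VL_k).
\label{eq:recursion}
\end{align}
Fix $k_0$, and let $S=\sum_{k \leq k_0+1}\mu_k<\infty$ and $N=N_{\min(K,k_0)}$. Since $\log x \leq \log 128+x/128$, every $L_k$ with $k \leq \min(K,k_0)$ is at most $\log(2^{16}m/\epsilon)+N/64$. The sum of $2^{k+1}$ over all $k$ with $2^k \leq x$ is at most $4x$. Summing \eqref{eq:recursion} over $k \leq k_0$ therefore gives
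$$S \leq 1+4R+S/2+8W\log(2^{16}m/\epsilon)+\E(VN)/8.$$
Both $H_k$ and $\{K \geq k-1\}$ belong to $\F_{n_k}$, and $Y_{n_k} \leq 2^k$ on $H_k$. Consequently,
$$\E(VN) \leq \sum_{k \leq k_0}\E(V\one_{H_k}\one\{K \geq k-1\}) \leq \sum_{k \leq k_0}2^k\PP(K \geq k-1) \leq 1+2S.$$
The last two displays give $S/4 \leq 9/8+4R+8W\log(2^{16}m/\epsilon)$. Letting $k_0 \to \infty$ yields $\E(\tau) \leq 9+32R+64W\log(2^{16}m/\epsilon)$. The upper bound follows because $W \geq 1$ and $m/\epsilon>2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Here constants depend only on $m$, $a$ and $\epsilon_0$. Take a valid algorithm with $\E(\tau)<\infty$, and let $t(p)=\E_p(\tau)$. Lemma~\ref{lemma:lower}(ii) gives $V \leq Ct(p)$ and $W\log(1/\epsilon) \leq C\E(\tau)$. It remains to prove $R \leq C\E(\tau)$. To this end the algorithm is turned into events $E_n$ which are likely if $n$ is much larger than $t(p)$, and rare if $n<2V$.

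Fix $n \geq 1$ and let $\hat D=D(\hat p_{\lceil n/2 \rceil})$. As $\sum_j1/(4j^2)<1/2$, the remaining $\lfloor n/2 \rfloor$ of the first $n$ steps contain disjoint blocks of lengths $\lfloor n/(4j^2) \rfloor$, $j \geq 1$. Run an independent copy of the algorithm on each block. Let $E_n$ be the event that for some $j$, the $j$th copy stops after a number $\tau_j$ of steps with
$$c_1/(4\hat D^2) \leq \tau_j \leq n/(4j^2).$$
Given $p$, the copies are independent of each other and of $\hat D$. In the next two paragraphs, $p$ is fixed with $t(p)<\infty$.

By Lemma~\ref{lemma:lower}(ii) and Markov's inequality, $\PP_p\{c_1V \leq \tau \leq t(p)/\beta\} \geq \beta$. If $\hat D \geq D/2$, then $E_n$ occurs as soon as a copy with $4j^2 \leq \beta n/t(p)$ stops in this range. Together with \eqref{eq:hoeffding}, this gives
$$\PP_p(E_n^c) \leq 2me^{-n/(4V)}+(1-\beta)^{\lfloor \sqrt{\beta n/(4t(p))} \rfloor}.$$
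Comparing the sum over $n$ with an integral,
\begin{align}
\sum_{n \geq 1}\PP_p(E_n^c) \leq 8mV+Ct(p) \leq Ct(p).
\label{eq:likely}
\end{align}

Now let $n<2V$. Then $\E_p(\hat D^2) \leq 2/V+2\E_p\|\hat p_{\lceil n/2 \rceil}-p\|^2 \leq (4+m)/n$. By Markov's inequality, $\PP_p\{c_1/(4\hat D^2) \leq l\} \leq Cl/n$ for $l \geq 1$. At most $(n/l)^{1/2}$ indices $j$ satisfy $l \leq n/(4j^2)$. A union bound over $j$ and over the value $l \geq 1$ of $\tau_j$ thus gives $\PP_p(E_n) \leq C\sum_{l=1}^n\PP_p(\tau=l)(l/n)^{1/2}$. Hence
\begin{align}
\sum_{n<2V}\frac{\PP_p(E_n)}{n} \leq C\sum_{l \geq 1}\PP_p(\tau=l) \, l^{1/2}\sum_{n \geq l}n^{-3/2} \leq C.
\label{eq:rare}
\end{align}

On $\{Y_n>n\}$ one has $\E(V\one\{n<2V\} \mid \F_n) \geq Y_n-n/2>n/2$. The event $E_n$ is determined by $\F_n$ and by a randomisation which is independent of $p$ and of the simulations. Therefore
$$\PP(Y_n>n) \leq \PP(E_n^c)+\frac2n \, \E(V\one\{n<2V\}\one_{E_n}).$$
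Summing over $n$ and using \eqref{eq:likely} and \eqref{eq:rare} gives $R \leq C\E(\tau)+CW \leq C\E(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:series}}
\label{sec:proof2}

\begin{proof}[Proof of sufficiency]
Let $w_0,w_1,\ldots \geq 0$ be any weights with sum $w \in (0,\infty)$. For $w_k>0$ let $r_k=2^{-k-2}$ and $n_k=\lceil 8 \cdot 4^k\log\{2mw/(\epsilon w_k)\} \rceil$. Stop at the first $n$ such that $n \geq n_k$ and $D(\hat p_n)>r_k$ for some such $k$, and report the values of the $h_i$ which are constant on $B(\hat p_n,r_k)$. By \eqref{eq:hoeffding}, the error probability is at most $\sum_k\epsilon w_k/w=\epsilon$.

Let $2^{-k-1}<D(p) \leq 2^{-k}$ and $w_k>0$. Then $\tau>n \geq n_k$ implies $\|\hat p_n-p\|>r_k$. By \eqref{eq:hoeffding} again,
\begin{align}
\E_p(\tau) \leq n_k+16m4^k \leq 4^k\left[ 1+16m+8\log\{2mw/(\epsilon w_k)\} \right].
\label{eq:weights}
\end{align}
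Under \eqref{eq:series}, the weights $w_k=4^k\PP(D \leq 2^{-k})$ are summable, and so $D>0$ almost surely. Averaging \eqref{eq:weights} over $p$ gives $\E(\tau) \leq C\sum_k\psi(w_k)<\infty$.
\end{proof}

\begin{proof}[Proof of necessity]
Take a valid algorithm with $\E(\tau)<\infty$, and set $\epsilon_0=\epsilon$. Then $D>0$ almost surely by Lemma~\ref{lemma:lower}(ii). For a set $I$ of $s+1$ indices and thresholds $q_i \in \{\alpha_1,\ldots,\alpha_J\}$, $i \in I$, let $\Delta=\max_{i \in I}|p_i-q_i|$. The variable $D$ is the minimum of these finitely many variables. The function $\psi$ is increasing, and it is subadditive because $\psi(x)/x$ decreases. It thus suffices to prove \eqref{eq:series} with one such $\Delta$ in place of $D$.

Let $v_k=4^k\PP(2^{-k-1}<\Delta \leq 2^{-k})$. For $v_k>0$ let $P_k$ be the law conditional on this event, and let $4^k\lambda_k$ be the expectation of $\tau$ under $P_k$. Then $\sum_kv_k\lambda_k=\E(\tau)$, where sums involving $\lambda_k$ run over $v_k>0$. Under $P_k$ one has $V \geq 4^k$. Lemma~\ref{lemma:lower}(ii) and Markov's inequality thus give $\lambda_k \geq 2\beta c_1$ and
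$$P_k(E_k) \geq \beta, \qquad \text{where } E_k=\{c_14^k \leq \tau \leq 4^k\lambda_k/\beta\}.$$

Let $Q$ be the law under which $p_i=q_i$ for $i \in I$, while the other p-values keep their distribution. By independence, those other p-values have the same distribution under $P_k$ and $Q$. Joint convexity then bounds the divergence of $P_k$ from $Q$ over $n$ steps by $Cn4^{-k}$. By \eqref{eq:kl}, $\beta\log\{1/Q(E_k)\} \leq C\lambda_k+\log 2$. Hence $Q(E_k) \geq e^{-C_1\lambda_k}$ for a constant $C_1$.

On $E_k$ one has $1/\lambda_k \leq 4^k/(\beta\tau)$ and $4^k \leq \tau/c_1$. Thus $\sum_k\one_{E_k}/\lambda_k \leq 4/(3\beta c_1)$ on every path. Taking expectations under $Q$ and using $1/\lambda_k \geq e^{-\lambda_k}$ shows that $\sum_ke^{-(C_1+1)\lambda_k}<\infty$.

For $x \geq 0$, one has $\psi(v) \leq v\{x+\log(2+e^{-x}/v)\} \leq v(x+1)+e^{-x}$. The choice $x=(C_1+1)\lambda_k$ yields $\sum_k\psi(v_k)<\infty$. Finally,
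$$4^k\PP(\Delta \leq 2^{-k})=\sum_{d \geq 0}4^{-d}v_{k+d} \qquad \text{and} \qquad \psi(4^{-d}v) \leq (2d+1)4^{-d}\psi(v).$$
Subadditivity of $\psi$ now gives \eqref{eq:series} for $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
Let $L=\log(s/\epsilon)>1$, and let $t_1 \geq 1$ be as in Lemma~\ref{lemma:tail}. If $N_k$ is the number of hypotheses pending at step $kb$ and level $\ell_k$, then algorithm $A$ satisfies
\begin{align}
\E(\tau) \leq b\Big\{ 1+\sum_{k \geq 1}\PP(N_k>s) \Big\}.
\label{eq:runtimeA}
\end{align}

\begin{proof}[Proof of \eqref{eq:explicit}]
Take $b=\lceil Lt_1 \rceil$. Since $\ell_k \leq CL(1+\log k)$, Lemma~\ref{lemma:tail} gives $\PP(N_k>s) \leq C\{(1+\log k)/k\}^{3/2}$. This is summable, and the claim follows from \eqref{eq:runtimeA} and Lemma~\ref{lemma:valid}.
\end{proof}

From now on let $u=\min f$, $U=\max f$ and $t_0=(\Lambda/s)^2$. The inequalities $g_j \leq \min(\alpha_j,1-\alpha_j) \leq 2\sigma_j^2$ and $um\sum_j\sigma_j \leq \Lambda$ give, in turn,
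\begin{align}
\sigma_jt_0^{1/2} \geq \frac{1}{2\kappa}, \qquad \frac ms \leq \frac{2\kappa t_0}{u}, \qquad t_1 \leq \left( \frac{U^2}{u^2}+\frac{2\kappa U}{u} \right)t_0.
\label{eq:scales}
\end{align}

\begin{proof}[Proof of (a)]
The upper bound follows from \eqref{eq:explicit} and \eqref{eq:scales}. For the lower bound let $\kappa \leq \kappa_0$. The intervals with centres $\alpha_j$ and half-widths $s\sigma_j/(2\kappa_0\Lambda) \leq g_j/2$ do not overlap. Their total probability is at least $\lambda/m$, where $\lambda=\min\{1/2,us/(U\kappa_0)\}$. They therefore contain at least $s+1$ p-values with probability at least
$$\binom{m}{s+1}(\lambda/m)^{s+1}(1-\lambda/m)^m \geq \frac12\left( \frac{\lambda}{s+1} \right)^{s+1}.$$
On this event, obtain $p^+$ by moving $s+1$ of these p-values to their thresholds, and $p^-$ by moving them to points just below. Lemma~\ref{lemma:lower}(i) applies with $y=C/\Lambda^2$ and proves the claim.

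If each hypothesis has error probability at most $\epsilon/m$, then the events $E^\pm$ in the proof of Lemma~\ref{lemma:lower}(i) have probability at most $(s+1)\epsilon/m$. This gives the lower bound $c\Lambda^2\log(m/\epsilon)$ stated in Section~\ref{sec:rate}.
\end{proof}

\begin{proof}[Proof of (b)]
By passing to subsequences, assume that $\epsilon \to \epsilon_\infty$ and that either $s$ is constant or $s \to \infty$. In the first case $\epsilon_\infty=0$; let $Z=8s^2/\Gamma^2$, where $\Gamma$ has the Gamma$(s+1,1)$ distribution. In the second case let $Z=8$. Since $\E(\Gamma^{-2})=1/\{s(s-1)\}$, in both cases $\E(Z)=\lim 8s/(s-1)$. It has to be shown that $T^\ast/(Lt_0) \to (1-\epsilon_\infty)\E(Z)$.

\emph{The number of pending hypotheses.} Fix $x,\theta>0$ with $x \neq 8\theta$. Let $n \sim xLt_0$, $\ell \sim \theta L$ and $z_j=\sigma_j(2\ell/n)^{1/2}$. Uniformly in $j$, one has $z_j=O(\kappa g_j)=o(g_j)$, and $nz_j \to \infty$ by \eqref{eq:scales}. As $g_j \leq \min(\alpha_j,1-\alpha_j)$, Taylor's formula gives $\kl(\alpha_j+z,\alpha_j)=\{1+o(1)\}z^2/(2\sigma_j^2)$ uniformly for $|z| \leq 2z_j$. The windows $\{v: n\kl(v,\alpha_j) \leq \ell\}$ thus have the endpoints $\alpha_j \pm \{1+o(1)\}z_j$. Eventually they are disjoint and exclude $0$ and $1$, and the $j$th window contains $\{2+o(1)\}nz_j$ possible values of $\hat p_{n,i}$.

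For a Beta$(k+1,n-k+1)$ variable $X$, one has $\PP(\hat p_{n,i}=k/n)=\E\{f(X)\}/(n+1)$, and $\E(X-k/n)^2=O(1/n)$ uniformly in $k$. Since $f$ is uniformly continuous and positive, this probability is $\{1+o(1)\}f(\alpha_j)/n$ throughout the $j$th window, uniformly in $j$. The number $N$ of pending hypotheses is therefore Binomial$(m,\pi)$ with
$$m\pi \sim 2m\sum_jf(\alpha_j)z_j \sim s(8\theta/x)^{1/2}.$$
Moreover $\pi \to 0$, because $\sum_jg_j \leq 1$. Apply the Poisson limit theorem if $s$ is constant, and Chebyshev's inequality if $s \to \infty$. For both $d=1$ and $d=\lceil s/L \rceil$, this gives
\begin{align}
\PP(N \geq s+d) \to \PP(\theta Z>x).
\label{eq:limit}
\end{align}

\emph{Upper bound.} Fix an irrational $\eta>0$ and run $A(b,\epsilon/L)$ with $b=\lceil \eta Lt_0 \rceil$. Its levels satisfy $\ell_k \sim L$ for each fixed $k$, and $\ell_k \leq CL(1+\log k)$ for all $k$. By \eqref{eq:limit}, $\PP(N_k>s) \to \PP(Z>k\eta)$. By Lemma~\ref{lemma:tail} and \eqref{eq:scales}, these probabilities are dominated by $C\{(1+\log k)/(k\eta)\}^{3/2}$. Thus \eqref{eq:runtimeA} gives
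$$\limsup\frac{\E(\tau)}{Lt_0} \leq \eta+\eta\sum_{k \geq 1}\PP(Z>k\eta) \leq \eta+\E(Z).$$
Now report arbitrary values at time zero with probability $\epsilon-\epsilon/L$, and run this algorithm otherwise. The combination is valid. Letting $\eta \to 0$ gives $\limsup T^\ast/(Lt_0) \leq (1-\epsilon_\infty)\E(Z)$.

\emph{Lower bound.} Take any sequence of valid algorithms. Fix $\theta \in (0,1)$ and $x>0$ with $x \neq 8\theta$, and let $n=\lfloor xLt_0 \rfloor$, $\ell=\theta L$ and $d=\lceil s/L \rceil$. Call a hypothesis with $k$ exceedances in $n$ steps \emph{doubtful} if, for some $j$, both $k/(n+1)$ and $(k+1)/(n+1)$ lie in $\{v: (n+1)\kl(v,\alpha_j) \leq \ell\}$. For each $j$ there are again $\{2+o(1)\}nz_j$ such values $k$. Hence \eqref{eq:limit} also holds for the number $N'$ of doubtful hypotheses.

Given $k$ exceedances, the posterior density of $p_i$ is at least $u/U$ times the density of $X$. Furthermore $\PP(X \geq \alpha_j)=\PP\{\text{Binomial}(n+1,\alpha_j) \leq k\}$. By \eqref{eq:zs} with $n+1$ in place of $n$, a doubtful p-value lies on each side of its threshold with posterior probability at least
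$$\delta=(u/U)\,\Phi\{-(2\theta L)^{1/2}\}=e^{-\theta L+o(L)}.$$

On $\{\tau \leq n, \, N' \geq s+d\}$, the report is determined by $\F_n$ and the randomisation, and it includes at least $d$ doubtful hypotheses. Given this information the p-values are independent. The report is thus wrong with conditional probability at least $1-(1-\delta)^d \geq d\delta/(1+d\delta)$. Averaging the validity requirement over $p$ gives
$$\PP(\tau \leq n, \, N' \geq s+d) \leq \epsilon+\frac{\epsilon}{d\delta} \leq \epsilon+\frac{Le^{-L}}{\delta} \to \epsilon_\infty.$$
Hence $\liminf\PP(\tau>xLt_0) \geq \PP(\theta Z>x)-\epsilon_\infty$. By Fatou's lemma,
$$\liminf\frac{\E(\tau)}{Lt_0} \geq \int_0^\infty\max\{\PP(\theta Z>x)-\epsilon_\infty,0\}\,dx=\theta(1-\epsilon_\infty)\E(Z),$$
where the equality holds because either $\epsilon_\infty=0$ or $Z$ is constant. Letting $\theta \uparrow 1$ completes the proof.
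\end{proof}

\end{document}
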